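# Near-Tight Limits for Verifying Inference on Grids by Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Kaski, and Koivisto turn a cutset of a factor graph into a noninteractive proof for exact inference. At best, the proof can be checked in about the square root of the inference time. We ask how much could be gained from a different proof polynomial, or from interaction. We study *linear* proof systems, whose verifier compares linear forms in the proof with tree-structured contractions that read each piece of evidence once.

Consider a pairwise model on the $w\times L$ grid, with $D$ states per variable and invertible interaction tables that have no zero entries. Inference uses tables with $D^w$ entries. We prove that halving this number in a linear proof system forces size exponential in $L/(w\operatorname{polylog}w)$, while the cutset construction attains size $D^{O(L/w)}$. For the interactive version of the model, with $D$ fixed and $L\le 2^w$, halving the tables at size at most $D^w$ requires $\Omega(\log L/\log w)$ rounds. The lower bounds are unconditional and hold over every field. They do not apply to unrestricted Merlin–Arthur proofs.

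## Introduction

**Verifiable Inference.** Karimi, Kaski, and Koivisto (2020) showed how to delegate exact inference to an untrusted party, building on Williams (2016) and Björklund and Kaski (2016). Suppose that deleting $k$ variables, each with $D$ states, leaves a factor graph of treewidth $w'$. The prover then sends a polynomial of degree roughly $D^k$. The verifier tests it at a random point, at a cost of roughly $D^k+D^{w'}$. On a complete graph this can be balanced to about the square root of the cost of inference.

**The Question.** Many models have far more variables than their treewidth. The standard example is the $w\times L$ grid with $L\gg w$. Variable elimination solves it with tables of $D^w$ entries, and no small cutset lowers its treewidth. A better proof system might avoid cutsets. It could change bases, exploit cancellation, use a different elimination order at each evaluation point, or prove intermediate results first. Can any of this make verification cheaper than inference?

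**Linear Proof Systems.** We retain two features of the cutset construction. First, the verifier's checks and its output are linear in the proof. Second, the values against which the proof is checked come from *contractions*. A contraction processes the evidence at each variable separately, and then merges the results bilinearly along a tree.

The *width* of a system is the largest number of entries in an intermediate result. Its *size* bounds the length of the proof and the number of contractions in a check. We take the larger of size and width as the cost of verification. The trees and the bilinear maps may depend arbitrarily on the model and on the random challenge, but not on the evidence.

**Our Contribution: Limits on Grids.** Call a pairwise model *nondegenerate* if each interaction table is an invertible matrix without zero entries. The Ising model with finite nonzero couplings is an example. Throughout, $2\le w\le L$, $D\ge2$, logarithms are binary, and $\gamma$ is a sufficiently large absolute constant.

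**Theorem 1.** *Consider a nondegenerate model on the $w\times L$ grid.*

1. *Over any field, a linear proof system of width at most $D^w/2$ and size $h$ satisfies*
$$\log h\ \ge\ \frac{L}{w\,(\gamma\log w)^{\gamma}}-1 .$$
2. *Over a sufficiently large field, the cutset construction gives a linear proof system of width $D^{w-1}$ and size $D^{O(L/w)}$.*

For fixed $D$, cutsets are thus optimal for saving a factor $D$ in width, up to a polylogarithmic factor in the exponent of the size. The theorem also locates the point where savings end. If $L$ is at most a small constant times $w^2$, both size and width can be kept below $D^w$. If $L\ge w^2\operatorname{polylog}(w)\log D$, every linear proof system costs at least $D^w/2$.

Our second result concerns *linear protocols*, the interactive version of the model. These include sum-check protocols for products of transfer matrices. They also include noninteractive proofs in stages, where verified results about disjoint parts of the graph feed into later contractions.

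**Theorem 2.** *Consider a nondegenerate model on the $w\times L$ grid.*

1. *Over any field, an $r$-round linear protocol of width at most $D^w/2$ and size $h$ satisfies*
$$\log h\ \ge\ \frac{L^{1/r}}{r\,w^{\gamma}}-\gamma\log L .$$
2. *Over a sufficiently large field, width $D$ is attainable with $r$ rounds and size $L(2D)^{wL^{1/r}}$. For each fixed $\epsilon>0$, it is also attainable with $O(\log L)$ rounds and size $LD^{\epsilon w+2}$.*

For fixed $D$ and $L\le2^w$, the first part shows that cost at most $D^w/2$ requires $\Omega(\log L/\log w)$ rounds. The upper bounds in both theorems apply known constructions. The lower bounds are the contribution.

**Related Work.** Austrin, Kaski, and Kubjas (2019) prove rank lower bounds for a single tensor network and leave sums of networks aside. A proof polynomial leads to exactly such a sum.

We use the rank method of Nisan (1991) with random partitions, following Raz (2009). Giving opposite signs to paired variables goes back at least to Dvir et al. (2012). Chatterjee et al. (2024) prove exponential lower bounds for sums of ordered branching programs. The closest work is by Zhu, Ren, and Liu (2026), who sharpen such bounds and extend them to sums of tree networks by cutting each tree into pieces and measuring their imbalance. Our Lemmas 4 and 5 are versions of that argument. Lemma 10 adapts the decompositions of small-depth multilinear circuits by Raz and Yehudayoff (2009) and Chillara, Limaye, and Srinivasan (2019).

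The difference here is that the hard function is itself a *single* ordered program of only twice the permitted width. To our knowledge, no exponential lower bound for sums over arbitrary trees was known at this threshold. It requires imbalance $2w$, the most that an interval of columns can have in our tests, so no constant factor may be lost. We obtain it by giving whole columns a common sign. Random signs at all smaller scales then make up for the vertices that a piece misses in those columns.

Williams and Xi (2026) give Merlin–Arthur speedups for general small-space computations. Their verifier makes nonlinear checks and lies outside our model. Our results do not exclude faster verification of inference by such methods, or by evaluations that reuse evidence.

## Contractions and Proof Systems

This section defines the model and proves the upper bound in Theorem 1.

**The Inference Problem.** Let $V=[w]\times[L]$ be the vertex set of the grid, and let $\mathbb F$ be a field. Each edge $uv$ has a fixed table $f_{uv}\in\mathbb F^{D\times D}$. The input is the *evidence*, one unary factor $e_v\in\mathbb F^D$ for each vertex. The task is to compute
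$$g(e)=\sum_{x\in[D]^V}\ \prod_{uv}f_{uv}(x_u,x_v)\prod_{v}e_v(x_v).$$
We assume throughout that the model is nondegenerate.

**Contractions.** A *contraction of width $\chi$* is a rooted binary tree with a vector of at most $\chi$ entries at each node. The leaves have pairwise disjoint *scopes* in $V$, and the vector at a leaf is a function of the evidence in its scope. The vector at an internal node is a fixed bilinear function of the vectors at its children. The root holds a scalar, the value of the contraction.

A contraction is *elementary* if each scope has at most one vertex. Eliminating variables column by column computes $g$ by an elementary contraction of width $D^w$.

**Linear Proof Systems.** A *linear proof system of size $h$ and width $\chi$* consists of a linear output form $\psi_0$ on proofs $\pi\in\mathbb F^h$ and a family of checks
$$\psi(\pi)=E_1(e)+\dots+E_h(e). \tag{1}$$
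Here $\psi$ is a linear form, and the $E_j$ are elementary contractions of width $\chi$, possibly zero. For every $e$, some proof must pass all checks, and every proof that does so must satisfy $\psi_0(\pi)=g(e)$. These conditions hold whenever a verifier that samples checks has perfect completeness and soundness error below one.

The construction of Karimi, Kaski, and Koivisto has this form. The proof lists the coefficients of a polynomial, $\psi$ evaluates it at a point, and $\psi_0$ sums some of its values. Their evaluation algorithm is an elementary contraction whose width is at most the size of its largest table.

In any linear proof system, $\psi_0$ lies in the span of the forms $\psi$. Otherwise one could change the output without affecting any check. Choosing at most $h$ forms that span $\psi_0$ shows that
$$g\text{ is a sum of at most }h^2\text{ elementary contractions of width }\chi. \tag{2}$$

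**A Cutset for the Grid.** Put $\Delta=w-1$. Let $C$ consist of the grid vertices $(1,k\Delta)$ with $k$ even and $(w,k\Delta)$ with $k$ odd. Then $|C|=\lfloor L/\Delta\rfloor$.

A *profile* is a vector $x\in\mathbb Z^w$ whose consecutive entries differ by at most one. It defines the set $\{(i,j)\in V:j\le x_i\}$, in which only the vertices $(i,x_i)$ can have outside neighbors. For $k\in\mathbb Z$, consider the profiles
$$x^{(k)}_i=\begin{cases}k\Delta+(i-1)&k\text{ even},\\ (k+1)\Delta-(i-1)&k\text{ odd}.\end{cases}$$
Move from $x^{(k)}$ to $x^{(k+1)}$ by repeatedly incrementing a smallest coordinate among those below their targets. All intermediate vectors are profiles. One of rows $1$ and $w$ stays fixed during this move, at a position in $C$ or outside $V$.

Hence, once $C$ is removed, this sweep uses tables over at most $w-1$ variables. The proof polynomial for $C$ is evaluated on the graph with $C$ removed, so its evaluation has width $D^{w-1}$. Its degree is at most $(D^{|C|}-1)(D-1)$ times the number of incidences between $C$ and the factors (Karimi, Kaski, and Koivisto 2020, Eq. 12). That number is at most $5|C|$, which proves Theorem 1(2).

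## A Rank Method

This section associates with $g$ a family of invertible matrices, and gives a condition under which a contraction contributes little to their rank.

**Links and Tests.** A *link* is a rectangle of the grid together with two distinct opposite sides, its first and second *ends*. A *test* is a collection of links, with a sign $\varepsilon_k=\pm1$ for each link $k$. Its rectangles must be disjoint, and no edge may join two of them.

If $\varepsilon_k=1$, put the first end of link $k$ in a set $A$ and the second in a set $B$. If $\varepsilon_k=-1$, do the opposite. Write $\alpha=|A|=|B|$. For $S\subseteq V$, let $a_k(S)$ be the number of vertices of $S$ in the first end minus the number in the second. The *imbalance* of $S$ is
$$s(S)=|S\cap A|-|S\cap B|=\sum_k\varepsilon_ka_k(S).$$

For a function $F$ of the evidence, define a matrix $M(F)$ with rows indexed by $[D]^A$ and columns by $[D]^B$. Each entry is the value of $F$ on the following evidence:

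- a vertex in $A\cup B$ gets the indicator vector of its state in the row or column index;
- any other vertex of a link gets the all-ones vector;
- every remaining vertex gets the indicator vector of state $1$.

**Lemma 3.** *For every test, $M(g)$ has rank $D^\alpha$.*

*Proof.* The vertices outside the links have fixed states. So $M(g)$ is a nonzero scalar times a Kronecker product with one matrix per link.

Traverse a link line by line from one end to the other. The edges within a line, together with those to fixed vertices, contribute a diagonal matrix with nonzero diagonal. The edges between consecutive lines contribute a Kronecker product of invertible tables. The matrix of the link is the product of these invertible matrices, or its transpose. ∎

**Pieces of a Contraction.** The *rank of $F$ across $S$* is the least number of terms needed to write $F$ as a sum of products $F'(e_S)F''(e_{V\setminus S})$.

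A *piece* of a tree consists of the leaves below a node $u$, possibly excluding those below one descendant $v$. The vector at $u$ is obtained from the vector at $v$ by a matrix that depends only on the piece. The output is linear in the at most $\chi^2$ entries of this matrix, with coefficients that do not depend on the piece. If nothing is excluded, use the entries at $u$ instead. Thus a contraction of width $\chi$ has rank at most $\chi^2$ across the union of the scopes in any piece.

**Lemma 4.** *Suppose the leaves of a binary tree have weights in $[0,K]$, with total $W\ge K>0$. They can be partitioned into at most $3W/K$ pieces of weight less than $2K$, more than $W/(4K)$ of which have weight at least $K$.*

*Proof.* Call a node heavy if the leaves below it weigh at least $K$. Each of the $\nu$ minimal heavy nodes gives a piece of weight in $[K,2K)$. Every other leaf lies below the light child of a node with exactly one heavy child. Such nodes form at most $2\nu-1$ vertical paths.

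Cut each path greedily into pieces of weight in $[K,2K)$ and at most one remainder of weight less than $K$. If there are $P\ge\nu$ pieces of weight at least $K$, there are fewer than $2P$ remainders. Therefore $KP\le W<4KP$, and there are at most $3P$ pieces. ∎

**Lemma 5.** *Let $\chi\le D^w/2$. Suppose $F$ has rank at most $\chi^2$ across each of $q$ disjoint sets $S_i$, and $|s(S_i)|\ge2w$ for each $i$. Then $\operatorname{rank}M(F)\le2^{-q}D^\alpha$.*

*Proof.* Keep $q'\ge q/2$ sets whose imbalances have the same sign, by symmetry positive. View $M(F)$ as a tensor with one mode for each kept set and one for the rest of $A\cup B$. Its fibers in each kept mode span a space of dimension at most $\chi^2$.

Expanding in bases of these spaces writes the tensor as a sum of at most $\chi^{2q'}$ products. As a matrix, each product has rank at most
$$D^{|A\setminus\bigcup_iS_i|}\prod_iD^{|B\cap S_i|}=D^{\alpha-\sum_is(S_i)}\le D^{\alpha-2wq'}.$$
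The total rank is at most $4^{-q'}D^\alpha$. ∎

## Random Tests

This section constructs the distribution of tests used in both lower bounds.

**Probabilistic Preliminaries.** We use the Paley–Zygmund inequality in the form $\Pr[X\ge\mathbb EX/2]\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$.

We also use a tail bound for read-$\kappa$ families (Gavinsky et al. 2015). Let $X_i\in[0,1]$ be functions of independent random variables, each of which influences at most $\kappa$ of the $X_i$. If $\sum_i\mathbb EX_i\ge\mu$, then
$$\Pr\Big[\sum_iX_i\le\mu/2\Big]\le\exp\big(-\mu/(8\kappa)\big). \tag{3}$$
To obtain this form, use Finner's (1992) inequality, which gives
$$\mathbb E\prod_i\exp(-X_i/\kappa)\le\prod_i\big(\mathbb E\exp(-X_i)\big)^{1/\kappa}.$$
Then apply $\exp(-x)\le1-5x/8$ on $[0,1]$ and Markov's inequality.

**Lemma 6.** *For $i\in[q]$, let $Z_i=c_i+\sum_ka_{ik}\varepsilon_k$, with real constants $c_i,a_{ik}$ and independent uniform signs $\varepsilon_k$. Suppose $\sum_ka_{ik}^2\ge\lambda^2>0$ for each $i$, and $\sum_k(\sum_i|a_{ik}|)^2\le\Gamma$. Then:*

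1. *$\Pr[|Z_i|\ge\lambda/\sqrt2]\ge1/24$ for each $i$.*
2. *Except with probability $\exp(-q^2\lambda^2/(14000\Gamma))$, at least $q/100$ indices satisfy $|Z_i|\ge\lambda/100$.*

*Proof.* The fourth moment of $Z_i-c_i$ is at most three times its squared variance. By Paley–Zygmund, $|Z_i-c_i|\ge\lambda/\sqrt2$ with probability at least $1/12$. Symmetry of $Z_i-c_i$ gives the first claim.

Consequently $\Phi=\sum_i\min(|Z_i|,\lambda/\sqrt2)$ has mean at least $q\lambda/34$. If the event in the second claim fails, then $\Phi<q\lambda/58$, a deviation of more than $u=q\lambda/83$. Flipping $\varepsilon_k$ changes $\Phi$ by at most $2\sum_i|a_{ik}|$. The bounded differences inequality (McDiarmid 1989) bounds the probability of this deviation by $\exp(-u^2/(2\Gamma))$. ∎

**Squares.** Put
$$b=\lceil\log w\rceil,\qquad \ell=1000b,\qquad t=\lfloor(L+1)/(w+1)\rfloor\ge L/(3w).$$
Place $w\times w$ squares $Q_1,\dots,Q_t$ from left to right, with one unused column between consecutive squares. The vertices of the squares are called *sites*.

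**Short Links.** Let $\mathcal I_j$ be the partition of $[w]$ obtained by halving all intervals $j$ times, as evenly as possible, leaving singletons intact. Its interval lengths lie in $\{\lfloor w/2^j\rfloor,\lceil w/2^j\rceil\}$. The partitions
$$\mathcal P_{2j}=\mathcal I_j\times\mathcal I_j,\qquad\mathcal P_{2j+1}=\mathcal I_j\times\mathcal I_{j+1}$$
refine a square from a single cell $\mathcal P_0$ to singletons $\mathcal P_{2b}$. Cells of one partition differ in area by a factor of at most four.

Suppose $R\in\mathcal P_i$ is split in $\mathcal P_{i+1}$ into halves $R_0,R_1$, and let $m$ be the length of its unsplit side. Its other side has length between $m/2$ and $4m$, so
$$m^2/2\le|R|\le4m^2,\qquad |R_0|,|R_1|\ge|R|/3. \tag{4}$$

Generate a random *pattern* in the square as follows. Choose $i\in\{0,\dots,2b-1\}$ uniformly. Divide the cells of $\mathcal P_i$ into four classes by the parities of their two interval indices, and choose a class uniformly. In each cell of that class that is split, independently choose a uniform line of $m$ vertices in each half, parallel to the split. These two lines are the ends of a *short link*. The parity condition keeps different links nonadjacent.

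Write $d_k(U)$ for the total number of vertices of $U$ in the two ends of link $k$.

**Lemma 7.** *Let $U$ be a set of $\tau\le w^2/2$ sites of a square. With probability at least $\ell^{-2}$, the pattern satisfies*
$$\sum_ka_k(U)^2\ge\tau/\ell\qquad\text{and}\qquad\sum_kd_k(U)^2\le12\ell^2\tau .$$

*Proof.* Assume $\tau>0$. Let $\phi_i$ be the indicator of $U$ averaged over the cells of $\mathcal P_i$. Let $i_0<2b$ be the last index at which all cells have area at least $2\tau$. Then $\|\phi_{i_0}\|^2\le\tau/2$, whereas $\|\phi_{2b}\|^2=\tau$. The differences $\phi_{i+1}-\phi_i$ are orthogonal, so some $i\ge i_0$ has
$$\|\phi_{i+1}-\phi_i\|^2\ge\tau/(4b).$$
All cells of $\mathcal P_{i_0+1}$ have area less than $8\tau$. Hence those of $\mathcal P_i$ have area less than $16\tau$, and their links have $m^2<32\tau$.

Let $\rho_0,\rho_1$ be the densities of $U$ in the halves of a split cell $R\in\mathcal P_i$, and let $k$ be its random link. By (4), this cell contributes
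$$\frac{|R_0||R_1|}{|R|}(\rho_0-\rho_1)^2\le m^2(\rho_0-\rho_1)^2=(\mathbb Ea_k(U))^2\le\mathbb Ea_k(U)^2$$
to $\|\phi_{i+1}-\phi_i\|^2$.

So for some parity class, $X=\sum_ka_k(U)^2$ has mean $\mu\ge\tau/(16b)$. Its terms are independent and at most $32\tau\le512b\mu$, whence $\mathbb EX^2\le513b\mu^2$. This level and class are chosen with probability $1/(8b)$. By Paley–Zygmund, the first inequality of the lemma holds with probability at least $1/(16416b^2)\ge2\ell^{-2}$.

For the link in any cell $R$, we have $d_k(U)\le2m$, and (4) gives $\mathbb Ed_k(U)\le6|U\cap R|/m$. Thus $\mathbb E\sum_kd_k(U)^2\le12\tau$. By Markov's inequality, the second inequality fails with probability at most $\ell^{-2}$. ∎

**Long Links and the Full Test.** Fix an integer $T\ge1$. Each index $j\in[t]$ independently *proposes* at most one interval. It proposes each $[j,j']$ with $j<j'\le\min(t,j+T)$ with probability $1/(18T^2)$.

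A proposal is *accepted* if it is disjoint from all other proposals. It then yields a *long link*, whose ends are a uniform column of $Q_j$ and a uniform column of $Q_{j'}$. A square is *free* if its index lies in no proposal. Each free square receives an independent pattern. We call these choices the *layout*. Giving the links independent uniform signs completes the test.

We need three properties.

- **(A)** Each square is free with probability at least $1/2$.
- **(B)** Fix two disjoint intervals that can be proposed, and optionally an index outside both. With probability at least $1/(\ell T^4)$, both intervals are accepted and the square at that index is free.
- **(C)** Whether a square is free, and the signed links with an end in it, are determined by the choices at indices within distance $2T$. So the choices at one index influence at most $5T$ squares.

For (B), both intervals are proposed with probability $1/(324T^4)$. At most $8T$ other indices can interfere, and each makes a proposal with probability at most $1/(18T)$. The same union bound gives (A). For (C), assign the columns and the sign of a long link to the index that proposed it.

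## The Lower Bound for Noninteractive Proofs

This section proves Theorem 1(1). Set $K=\ell^{13}w^2$ and $T=\ell^{15}$. Write $x\gtrsim t$ for $x\ge t/\ell^{O(1)}$, and call an event *likely* if it fails with probability at most $\exp(-t/\ell^{O(1)})$. All implied constants are absolute.

**Proposition 8.** *Let $t\ge\ell^{15}$. Partition the sites into at most $3t/\ell^{13}$ sets $S_i$, each of size less than $2K$. For an absolute constant $c\ge15$, except with probability $3\exp(-t/\ell^c)$, at least $t/\ell^c$ of the sets satisfy $|s(S_i)|\ge2w$.*

Regard the sets as colors. Let $\tau(Q)$ be the number of sites of a square $Q$ outside its most frequent color. Call $Q$ *mixed* if $\tau(Q)>w^2/\ell^7$, and *nearly pure* otherwise. The proof has two cases.

**Case 1: At Least Half of the Squares Are Mixed.** Here the short links suffice. Put $\tau_{iQ}=\min(|Q\cap S_i|,|Q\setminus S_i|)$, so that
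$$\tau(Q)\le\sum_i\tau_{iQ}\le w^2 .$$
Let $x_{iQ}=\tau_{iQ}$ if $Q$ is free and its short links satisfy $\sum_ka_k(S_i)^2\ge\tau_{iQ}/\ell$. Otherwise let $x_{iQ}=0$.

Complementing a set within $Q$ only negates $a_k$. So Lemma 7 and (A) give $\mathbb Ex_{iQ}\ge\tau_{iQ}/(2\ell^2)$. Apply (3) and (C) to the variables $\sum_ix_{iQ}/w^2$, one for each square. It is likely that
$$\sum_{i,Q}x_{iQ}\ge\frac{tw^2}{8\ell^9}.$$

Fix such a layout. Colors with $\sum_Qx_{iQ}<\ell^3w^2$ contribute at most $3tw^2/\ell^{10}$, less than half of this bound. Each color contributes less than $2K$. Hence $q\gtrsim t$ colors have $\sum_Qx_{iQ}\ge\ell^3w^2$, and each of them satisfies
$$\sum_ka_k(S_i)^2\ge\ell^2w^2\ge(200w)^2 .$$

A link with $m_k$ vertices in each end has $\sum_i|a_k(S_i)|\le2m_k$. By (4), $\sum_km_k^2\le2w^2t$, where each long link is charged to its first square. Apply Lemma 6 with $\lambda=200w$ and $\Gamma=8w^2t$. It is likely that at least $q/100$ colors have $|s(S_i)|\ge2w$, as required.

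**Case 2: At Least Half of the Squares Are Nearly Pure.** Give each nearly pure square its majority color, and call its other sites *strays*. Two long links can give a color imbalance $2w$, up to an error caused by strays. We will cover this error with the short links of a further square that has about as many strays.

*Selecting squares.* Group the nearly pure squares dyadically by $\tau(Q)$, with zero as a separate group. There are at most $2b+1$ groups. So there are a family $\mathcal Q$ of at least $t/\ell$ nearly pure squares and a number $0\le\theta\le w^2/\ell^7$ such that
$$\theta\le\tau(Q)\le2\theta\qquad\text{for all }Q\in\mathcal Q .$$
Colors with at most two squares in $\mathcal Q$ account for at most $6t/\ell^{13}\le t/(2\ell)$ of its squares. No color has more than $4\ell^{13}$ squares. Thus at least $t/(8\ell^{14})$ colors have three or more squares in $\mathcal Q$.

For such a color, let $j_2$ and $j_4$ index its first and last squares in $\mathcal Q$, and let $j_3$ index another of its squares in $\mathcal Q$. Let $j_1$ index the predecessor of $Q_{j_2}$ in $\mathcal Q$, and $j_5$ the successor of $Q_{j_4}$. Neither $Q_{j_1}$ nor $Q_{j_5}$ has the color in question.

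Discard the color if $j_1$ or $j_5$ does not exist, or if $j_2-j_1$ or $j_5-j_4$ exceeds $T$. Each gap of $\mathcal Q$ serves at most two colors, so we discard at most $2+2t/T\le t/(16\ell^{14})$ of them.

Draw arcs from each remaining color to the colors of its squares $Q_{j_1}$ and $Q_{j_5}$. A digraph of outdegree at most two is $4$-degenerate, so it has an independent set containing a fifth of its vertices. We obtain a set $J$ of remaining colors, with $|J|\gtrsim t$, whose squares $Q_{j_1}$ and $Q_{j_5}$ all have colors outside $J$. In particular, each square is among the five squares of at most two colors in $J$.

*Choosing the layout.* Call a color in $J$ *good* if:

1. the intervals $[j_1,j_2]$ and $[j_4,j_5]$ are accepted, and $Q_{j_3}$ is free;
2. the four ends of these two long links contain at most $16\theta/w$ strays in total;
3. the pattern in $Q_{j_3}$ satisfies the inequalities of Lemma 7 for the set of its strays.

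The four ends contain at most $8\theta/w$ strays in expectation. By (B), Markov's inequality, and Lemma 7, a color is good with probability at least $1/(2\ell^3T^4)$. By (C), these events form a read-$10T$ family. So (3) makes it likely that there are $q\gtrsim t$ good colors. Fix such a layout.

Call the long links in condition 1 of the good colors *main links*. There are $2q$ distinct main links, since each has exactly one end in a square with a color in $J$. For a good color $i$, write
$$s(S_i)=G_i+Z_i,$$
where $G_i$ is the contribution of all main links. Put $\lambda=\sqrt{\theta/\ell}$.

*Choosing the other signs.* We claim it is likely that at least $q/100$ good colors have $|Z_i|\ge\lambda/100$. This is trivial if $\theta=0$.

Otherwise, condition on the signs of all links except the main links and the short links in the squares $Q_{j_3}$ of good colors. If $U$ is the set of strays of such a square, each of its short links satisfies $\sum_i|a_k(S_i)|\le2d_k(U)$. By condition 3, Lemma 6 applies with this $\lambda$ and with $\Gamma=96\ell^2\theta q$. Since $q^2\lambda^2/\Gamma=q/(96\ell^3)\gtrsim t$, the claim follows.

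*Choosing the main signs.* Let $G_i^*$ be the value that $G_i$ would have if every stray took the color of its square. By the choice of $J$, this is a sum of two terms $\pm w$, one from each of the color's own main links.

Independently for each good color, with probability $1/4$, we have $|G_i^*|=2w$ and $G_i^*$ has the sign of $Z_i$, with zero counted as positive. By (3), it is likely that at least $q/800$ good colors satisfy
$$|G_i^*+Z_i|\ge2w+\lambda/100. \tag{5}$$

Each stray affects at most two colors, so condition 2 gives
$$\sum_{i\text{ good}}|G_i-G_i^*|\le32\theta q/w .$$
If $\theta=0$, there is no error. Otherwise, the number of good colors with $|G_i-G_i^*|>\lambda/100$ is at most
$$\frac{3200\,\theta q}{w\lambda}=\frac{3200\,q\sqrt{\theta\ell}}{w}\le\frac{3200\,q}{\ell^3}\le\frac q{1600}.$$
Removing them from the colors in (5) leaves at least $q/1600\gtrsim t$ colors with $|s(S_i)|\ge2w$. Each case used at most three likely events, so Proposition 8 follows. ∎

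**Completing the Proof of Theorem 1.** Suppose $g$ is a sum of $N$ elementary contractions of width at most $D^w/2$. We show that
$$N\ge2^{t/\ell^c}/3 . \tag{6}$$
This is trivial for $t<\ell^{15}$, so assume $t\ge\ell^{15}$.

Add constant leaves to each contraction so that every vertex occurs in a scope. Give a leaf weight one if its scope is a site, and weight zero otherwise. For each contraction, Lemma 4 gives pieces whose sets of sites satisfy the hypothesis of Proposition 8.

If (6) fails, a union bound yields one test for which the conclusion of the proposition holds for all $N$ contractions. Lemmas 3 and 5 then give
$$D^\alpha=\operatorname{rank}M(g)\le N2^{-t/\ell^c}D^\alpha<D^\alpha,$$
a contradiction. Combining (2), (6), and $t\ge L/(3w)$ proves Theorem 1(1). ∎

## Interaction and Proofs in Stages

This section defines linear protocols and proves Theorem 2.

**Linear Protocols.** In round $d=1,\dots,r$, the prover sends a vector $\pi_d$ of at most $h$ field elements. The verifier answers with a challenge $\zeta_d$, drawn independently of the evidence. The honest $\pi_d$ is a function of $e$ and $\zeta_1,\dots,\zeta_{d-1}$.

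At the end, for each $d$, the verifier checks equations
$$\psi(\pi_d)=E_1+\dots+E_h .$$
The linear form $\psi$ is determined by $\zeta_1,\dots,\zeta_d$. The $E_j$ are contractions of width $\chi$ and may depend on all challenges. Each leaf is either a function of the evidence at one vertex, or a linear function of $\pi_{d+1},\dots,\pi_r$. In the second case, the leaf's value on the honest messages must depend only on the evidence in its scope. As always, the scopes within a contraction are disjoint.

We require three properties.

- The honest messages pass all checks.
- A fixed linear form in the honest $\pi_1$ equals $g(e)$.
- For fixed $\zeta_1,\dots,\zeta_{d-1}$, the forms $\psi$ arising as $\zeta_d$ varies span all linear forms on $\pi_d$.

The last condition says that no part of a message escapes checking. We call this an *$r$-round linear protocol of size $h$ and width $\chi$*. A prover who ignores the challenges gives a noninteractive proof in $r$ stages.

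**Unfolding a Protocol.** Put $N=rh^2$ and $\mathcal F_0=\{0\}$. Let $\mathcal F_d$ consist of the sums of at most $N$ contractions of width $\chi$ with the following property. Each leaf either has at most one vertex in its scope, or has all its entries in the span of at most $N$ functions from $\mathcal F_{d-1}$. These classes are nested, and they are closed under fixing part of the evidence.

For fixed challenges, every linear form in the honest $\pi_d,\dots,\pi_r$ belongs to $\mathcal F_{r-d+1}$. Indeed, a form in one message is a combination of at most $h$ checks, hence a sum of at most $h^2$ contractions. Their leaves use at most $rh$ coordinates of later messages. Downward induction on $d$, over all challenge sequences at once, proves the claim. In particular, $g\in\mathcal F_r$.

**Imbalance of an Arbitrary Large Set.** From now on, use the random test with $T=32\ell^2w^2$, and put $K=(T+1)w^2$.

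**Lemma 9.** *If $S$ contains at least $K$ sites and misses $Q_1$ and $Q_t$, then $\Pr[|s(S)|\ge2w]\ge w^{-O(1)}$.*

*Proof.* Say that $S$ splits a square if it contains some but not all of its sites. Let $n$ be the number of split squares.

Suppose $n\ge T$. By Lemma 7 and (A), each split square has a short link with $a_k(S)\ne0$ with probability at least $1/(2\ell^2)$. The number of split squares where this happens is at most $n$. So with probability at least $1/(4\ell^2)$, it is at least $n/(4\ell^2)\ge8w^2$. Now apply Lemma 6(1) with $\lambda^2=8w^2$.

Suppose $n<T$. Then $S$ contains at least two whole squares. Within distance $T$ to the left of the first whole square, there is a square disjoint from $S$. The same holds to the right of the last. By (B), the two corresponding long links are present with probability at least $1/(\ell T^4)$. Each contributes $\pm w$ to $s(S)$. With probability $1/4$, both contributions have the sign of the remaining sum. ∎

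**Decomposing the Unfolded Protocol.** Fix an integer $p\ge1$. Call a function *rich* if it has rank at most $\chi^2$ across each of $p$ disjoint sets that contain at least $K$ sites each. Call it *$k$-local* if it is a sum of functions that each depend on the evidence of at most $k$ sites. Dependence on other vertices is unrestricted.

**Lemma 10.** *Every $F\in\mathcal F_d$ is the sum of a $(4p)^dK$-local function and at most $(4pN^2)^d$ rich functions. If $F$ depends only on $e_Y$, the summands can be chosen to depend only on $e_Y$, with their witnessing sets inside $Y$.*

*Proof.* Use induction on $d$, the case $d=0$ being trivial. Fix the evidence outside $Y$ and intersect all scopes with $Y$. Consider one of the at most $N$ contractions in $F$. Weight each leaf by the number of sites in its scope, truncated at $K$. If the total weight is at least $4pK$, the contraction is rich by Lemma 4.

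Otherwise, fewer than $4p$ leaves have weight $K$. For each such leaf, fix the evidence outside its scope in its spanning functions, and decompose them by induction. Replace these leaves, one at a time, by their local parts.

The output is linear in each leaf. So a replacement changes it by a sum of at most $N(4pN^2)^{d-1}$ products, each of a rich function on that leaf's scope and a function of the other scopes. These products are rich.

What remains is multilinear in the leaves, and a leaf of weight $x$ now has $(4p)^{d-1}x$-local entries. The remainder is therefore $(4p)^dK$-local. Summing over the replacements and the contractions gives the stated count. ∎

**Proof of Theorem 2(1).** Let $p\ge0$ be the largest integer with $(4p)^rK<t/(4\ell)$. Then $p\le L$ and
$$p+1\ge L^{1/r}/w^{O(1)} .$$
If $p<4w^2$ or $r>\log L$, the claimed bound is trivial for large $\gamma$. Assume otherwise, and decompose $g$ by Lemma 10.

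For each rich summand, at most $2w^2\le p/2$ of its sets meet $Q_1\cup Q_t$. Apply Lemma 9 to the others. The sets are disjoint, so by (C) the resulting events form a read-$5Tw^2$ family. By (3) and Lemma 5, there is an absolute constant $c'$ such that, except with probability $\exp(-p/w^{c'})$, the summand's matrix has rank at most $2^{-p/w^{c'}}D^\alpha$.

Next, each square contains a short link with probability at least $1/(16b)\ge1/\ell$. By (3) and $t\ge40\ell T$, we have $\alpha\ge t/(2\ell)$ with probability at least $1/2$. In that event, the local summand is $k$-local for some $k<\alpha/2$.

Each column of its matrix then lies in the span of the products $\prod_{v\in I}[x_v=c_v]$, where $I\subseteq A$, $|I|<\alpha/2$, and all $c_v\ne1$. Its rank is therefore at most
$$\sum_{i<\alpha/2}\binom\alpha i(D-1)^i\le D^\alpha/2 .$$

If $(4pN^2)^r<2^{p/w^{c'}-1}$, some test satisfies all these rank bounds, contradicting Lemma 3. Hence
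$$r\log(4pr^2h^4)\ge p/w^{c'}-1 .$$
The bounds on $p$ and $r$ now give Theorem 2(1). ∎

**Proof of Theorem 2(2).** We apply sum-check (Lund et al. 1992) to matrix products, in the manner of Thaler (2013), and check that the result is a linear protocol.

For $x,y\in[D]^w$, let $H_j(x,y)$ be the product of the unary and vertical factors of column $j$ and the horizontal factors leading to column $j+1$. For $j=L$, replace the horizontal factors by $[y=\mathbf 1]$. Replace every row of $H_1$ by the sum of its rows. Then $g=(H_1\cdots H_L)(\mathbf1,\mathbf1)$.

Identify the states with distinct field elements. For an interval $I$ of columns, let $\hat H_I(x,y)$ be the polynomial of individual degree less than $D$ that extends $\prod_{j\in I}H_j$. For a single column, evaluating it is inference on a path, and so an elementary contraction of width $D$.

Fix integers $\beta\ge2$ and $n\ge1$. Split $[L]$ recursively into at most $\beta$ intervals at a time, reaching single columns in $\lceil\log_\beta L\rceil$ levels. If $I$ splits into $I_1,\dots,I_q$, then
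$$\hat H_I(y^0,y^q)=\sum_{y^1,\dots,y^{q-1}\in[D]^w}\ \prod_{i=1}^q\hat H_{I_i}(y^{i-1},y^i).$$
Run sum-check on this identity in $n$ rounds, in parallel for all intervals at one level. Each round sends the partial sum as a polynomial in at most $\lceil(\beta-1)w/n\rceil$ variables, of individual degree less than $2D$.

The verifier evaluates this polynomial at a random point and compares the value with the sum of the next polynomial over its domain. In the last round of a level, it compares the value with the product of the $q$ values for the subintervals instead. Each of these is either a linear form in the next message or a single-column contraction, and their scopes are disjoint.

Over a sufficiently large field, point evaluations span all linear forms on a message, and the usual sum-check analysis gives soundness. We obtain a linear protocol of width $D$ with $n\lceil\log_\beta L\rceil$ rounds and size
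$$L(2D)^{\lceil(\beta-1)w/n\rceil}.$$
The choices $(\beta,n)=(\lceil L^{1/r}\rceil,1)$ and $(\beta,n)=(2,\lceil2/\epsilon\rceil)$ give the two claims. ∎
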